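# The price of a fixed smoothing radius in evolution over bounded stochastic landscapes

Claude

*Autonomous unpublished manuscript*

**Evolution strategies descend the Gaussian smoothing of a black-box objective, and many of them change the smoothing radius as they run. This paper measures what that freedom is worth. We consider arbitrary losses with values in $[0,1]$ and seek a point at which the smoothed objective has gradient norm at most $\epsilon$. The algorithm may choose the smoothing variance in $[1-\theta,1]$. In the worst case over all dimensions, the function evaluation complexity is $\epsilon^{-4+o(1)}/\theta$ for $\epsilon^{1/3}\le\theta\le 1/2$. At a prescribed radius ($\theta=0$), every randomized algorithm needs $\epsilon^{-9/2+o(1)}$ evaluations in sufficiently high dimension, even without data noise. A constant-radius evolution strategy with weight decay needs only $\mathcal O(\epsilon^{-5})$ evaluations in every dimension. The complexity is therefore dimension-free in both settings, but adapting the radius gives a polynomial speedup that no variance reduction scheme can replace. The exact exponent at a prescribed radius, between $9/2$ and $5$, remains open.**

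Black-box stochastic optimization concerns an objective and its Gaussian smoothing,

$$f(x)=\mathbb E_{\xi\sim\mathcal D}[F(x;\xi)],\qquad f_\eta(x)=\mathbb E_{z\sim\mathcal N}[f(x+\eta z)],\qquad x\in\mathbb R^n, \tag{1}$$

where only values of $F$ can be observed. The quantity $f_\eta(x)$ is the mean loss of a population with center $x$ and mutation strength, or radius, $\eta$. It is the objective of natural evolution strategies [2, 3] and the usual surrogate in zeroth-order optimization [4].

Pei et al. [1] emphasize that such methods face sampling noise in both the data space and the solution space. Their method PVRE combines a population, recursive momentum and a diminishing radius. For smooth components it finds an $\epsilon$-stationary point of $f$ with $\tilde{\mathcal O}(n\epsilon^{-3})$ evaluations. Their analysis follows $f_{\eta_t}(x_t)$ and charges the changing radius as an error term. The solution-space noise survives as the factor $n$.

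This raises a question about the adaptability for which evolutionary algorithms are valued. Does the freedom to change the radius reduce the intrinsic cost of finding a stationary population? Or can a good enough estimator do equally well at a fixed radius?

We answer this for bounded losses. Let $N_\theta(\epsilon)$ be the number of evaluations needed, in the worst dimension, to find $(x,\eta)$ with $\eta^2\in[1-\theta,1]$ and $\|\nabla f_\eta(x)\|\le\epsilon$. We prove the following bounds.

| Freedom in the radius | Lower bound | Upper bound |
|---|---|---|
| $\theta=1/2$ | $\epsilon^{-4+o(1)}$ | $\mathcal O(\epsilon^{-4})$ |
| $\epsilon^{1/3}\le\theta\le1/2$ | $\epsilon^{-4+o(1)}/\theta$ | $\mathcal O(\epsilon^{-4}/\theta)$ |
| $\theta=0$ | $\epsilon^{-9/2+o(1)}$ | $\mathcal O(\epsilon^{-5})$ |

The main contribution is the lower bounds with exponents above $4$. They restrict only the radius at which the output is judged. The algorithm may query anywhere, sample at any radius, and reuse data and perturbations freely. The upper bounds show that all these complexities are finite, with no assumption on curvature or intrinsic dimension. Throughout, the target is stationarity of $f_\eta$, not of $f$.

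**Notations.** $\|\cdot\|$ is the Euclidean norm, $\mathcal N$ is the standard Gaussian law, and $[\tau]=\{1,\dots,\tau\}$. An event holds with overwhelming probability (w.o.p.) if its failure probability decays faster than every power of the parameter $k$ below.

## Preliminaries and assumptions

### Gaussian smoothing

For measurable $f$ with values in $[0,1]$, the function $f_\eta$ is smooth. It satisfies $\eta\nabla f_\eta(x)=\mathbb E[f(x+\eta z)z]$, and its Hessian has operator norm $\mathcal O(\eta^{-2})$.

The noise operator is $U_r\phi(z)=\mathbb E_{z'\sim\mathcal N}\,\phi(rz+\sqrt{1-r^2}z')$. It multiplies the degree-$l$ Hermite component of $\phi$ by $r^l$.

We use two published inequalities.

- **Talagrand [5].** Every law $\mu$ can be coupled with $\mathcal N$ so that the mean squared distance is at most $2\,\mathrm{KL}(\mu\|\mathcal N)$.
- **Pinelis [6].** Consider a Euclidean martingale started at $0$ with $M$ increments of norm at most $b$. Its maximal norm exceeds $r$ with probability at most $2e^{-r^2/(2Mb^2)}$.

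### Smoothing on the sphere

Let $\mathsf P_\lambda=e^{\lambda\Delta/(2k)}$ be the heat semigroup of the unit sphere $S^k\subset\mathbb R^{k+1}$. Let $\mathfrak g$ be the space of skew-symmetric matrices, with orthonormal basis $\{A_a\}=\{e_ie_j^\top-e_je_i^\top\}_{i<j}$. Each $A\in\mathfrak g$ acts on functions by $Ag(p)=\frac{d}{dt}g(e^{tA}p)|_{t=0}$. These derivatives commute with $\mathsf P_\lambda$, and

$$\sum_aA_a^2=\Delta,\qquad \sum_a(A_ag)^2=\|\nabla g\|^2.$$

**Proposition 1** (Concentration). *Let $q\sim\mathsf P_\lambda(p,\cdot)$ with $\lambda\le1$, and put $\rho=e^{-\lambda/2}$. Let $H$ be a homogeneous harmonic polynomial of degree $l\le3$ that is $\mathcal O(1)$-Lipschitz on the unit ball. Then w.o.p. $|H(q)-H(\rho p)|\le k^{-1/2}\log k$.*

The proof is in Appendix A.

### Assumptions

**Assumption 1** (Bounded loss). $F$ is jointly measurable and takes values in $[0,1]$.

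**Definition 1** (Complexity). Let $\theta\in[0,1/2]$, and call a radius $\eta$ *admissible* if $1-\theta\le\eta^2\le1$. Then $N_\theta(\epsilon)$ is the least $N$ with the following property. In every dimension, some randomized algorithm makes at most $N$ evaluations on any instance satisfying Assumption 1. With probability at least $2/3$, it returns a point $x$ and an admissible $\eta$ with $\|\nabla f_\eta(x)\|\le\epsilon$.

Queries may be adaptive, and samples may be reused. Other loss ranges and nominal radii reduce to this normalization by scaling.

## Evolution with a shrinking or a constant radius

### Descent without a variance term

Given $(x,\eta)$, draw independent pairs $z_i\sim\mathcal N$ and $\xi_i\sim\mathcal D$ for $i\in[\tau]$. Set $s_i=-1$ with probability $F(x+\eta z_i;\xi_i)$, and $s_i=1$ otherwise. Update

$$x^+=x+\frac{\alpha\eta}{\tau}\sum_{i=1}^\tau s_iz_i,\qquad \eta^+=\eta\sqrt{1-\delta},\qquad \delta=\frac{\alpha^2}{\tau}. \tag{2}$$

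The variance removed from the population compensates for the sampling noise added to its center.

**Lemma 1** (Per-generation progress). *Under Assumption 1, for all $n,\tau\ge1$ and $0<\alpha\le1/3$,*

$$\mathbb E f_{\eta^+}(x^+)\le f_\eta(x)-\alpha\eta^2\|\nabla f_\eta(x)\|^2 .$$

Neither source of noise appears in this inequality. The population size determines only how fast the radius is used up.

### Restoring the radius by weight decay

To keep the radius constant, we restore the lost variance and contract the center. The cost depends only on how far selection has moved the law of the center from a Gaussian.

**Lemma 2** (Cost of restoring the radius). *Let $0<\delta\le1/9$ and $Z^+\sim N(0,(1+\delta)I)$. Let $x^+$ be a random vector on the same probability space whose law has a bounded density with respect to that of $Z^+$. Under Assumption 1, for an absolute constant $C_0$,*

$$\left|\mathbb Ef_1\big(x^+/\sqrt{1+\delta}\big)-\mathbb Ef_{\sqrt{1-\delta}}(x^+)\right|\le C_0\,\delta\,\big(\mathbb E\|x^+-Z^+\|^2\big)^{1/2}.$$

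Both lemmas are proved in Appendix A.

## Hard landscapes

Two obstacles prevent a direct use of the usual chain of hidden directions [7].

First, weak estimates are unusually useful here. An algorithm that knows a point only up to Gaussian noise can add less noise of its own, and so imitate a population centered at that point. We therefore make progress depend on a multilinear function of many hidden vectors, about which weak estimates say almost nothing. The landscape computes this function through a sequence of cubic couplings, which survive smoothing.

Second, a bounded landscape cannot be coercive, and its plateaus, saddles and maxima are all valid answers. We build the landscape on a sphere, with a chain at each pole, and then transfer it to Euclidean space.

### A chain with multilinear secrets

Fix $d\ge2$ and let $k=2dm$ with $m\to\infty$. Implicit constants may depend on $d$. There are two choices of scale:

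- **Regime I:** $\theta\in[0,1/2]$ and $\kappa=\max\{\theta/\log k,\ k^{-1/6}\log k\}$.
- **Regime II:** $\theta\le k^{-1/2}$ and $\kappa=k^{-1/4}\log k$.

In both regimes $\kappa\to0$, $\kappa\ge k^{-1/4}\log k$ and $\theta\le\kappa\log k$. The chain has $J=\lfloor1/\kappa\rfloor$ stages. Put $\lambda(\eta)=1-e^{-\eta^2}$ and $\rho_1=e^{-\lambda(1)/2}$.

Write a point of $S^k$ as

$$q=(q_0,\kappa X),\qquad X=(W,y),\qquad W=(a_1,\dots,a_d,b_2,\dots,b_d),$$

where $y$ and all $a_i,b_i$ lie in $\mathbb R^m$. We call $W$ the workspace and $y$ the memory, and we set $b_1=a_1$.

Let $B_2,\dots,B_d:\mathbb R^m\times\mathbb R^m\to\mathbb R^m$ be bilinear maps with independent $N(0,1/m)$ coefficients. Draw independent *keys* $u_{j,i}\sim N(0,I/m)$ for $j\in[J]$ and $i\in[d]$. The *secret* $v_j$ of stage $j$ is defined by

$$v_{j,1}=u_{j,1},\qquad v_{j,i}=B_i(v_{j,i-1},u_{j,i}),\qquad v_j=v_{j,d}.$$

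Call the instance *regular* if $\|B_i(a,b)\|\le8\|a\|\|b\|$ for all $i,a,b$, all keys have norm at most $2$, and

$$\big|\|v_j\|-1\big|\le k^{-1/3},\qquad |\langle v_j,v_l\rangle|\le k^{-1/3}\quad(j\ne l).$$

Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Let $\gamma>0$ be a sufficiently small constant depending on $d$, and put

$$\beta=\gamma^d,\qquad K_0=8\sqrt d+8,\qquad K_1=8+2\|\chi'\|_\infty(2\sqrt dK_0+1).$$

With $t_j=\langle v_j,y\rangle$, define

$$\Gamma_j=(1-\chi(t_j))\prod_{l<j}\chi(t_l),\qquad Q_j=\sum_{i=1}^d\langle u_{j,i},a_i\rangle+\beta^3\chi\!\left(\frac{\langle v_j,b_d\rangle}{\beta}\right)\tanh t_j,$$

$$h(X)=G(W)+\sum_{j=1}^J\Gamma_jQ_j+K_1\sum_{j=1}^J\int_0^{t_j}\chi(t/\beta^4)\,dt. \tag{3}$$

The term $G$ is a bounded version of the cubic form $C(W)=\sum_{i=2}^d\langle B_i(b_{i-1},a_i),b_i\rangle$:

$$G=\tanh(\gamma C)\ \ \text{in Regime I},\qquad G=\kappa^{-1}\tanh\!\big(\kappa[\gamma C-\Omega(S)]\big)\ \ \text{in Regime II}.$$

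Here $\Omega(S)=S^2\chi(S/(2K_0^2))$, $S=\|W\|^2-\vartheta(1-\rho_1^2)/\kappa^2$ and $\vartheta=(k-m)/(k+1)$.

The gate $\Gamma_j$ selects the first unfinished stage, and $Q_j$ pulls that stage's keys into the workspace. The cubic form then turns $b_d$ toward $v_j$. This pushes $t_j$ upward until the last term of (3) takes over and opens the next stage.

Finally, let $\Lambda_0$ be the distribution function of the density proportional to $(\kappa+||t|-\rho_1|)^{-1}$ on $[-3,3]$. Put $\Lambda(t)=\mathbb E\Lambda_0(t+\kappa\zeta)$ with $\zeta\sim N(0,1)$. The landscape is

$$g(q)=\Lambda(Y(q)),\qquad Y(q)=q_0\big(1+\kappa^2h(X)\big). \tag{4}$$

It is smooth and takes values in $[0,1]$. A *coin query* at $q$ returns an independent bit with mean $g(q)$.

**Lemma 3** (Stationarity requires the last secret). *There is $c_d>0$ such that the following holds for large $k$. For every regular instance, admissible $\eta$, and $p\in S^k$ with $t_J(p)\le2$,*

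$$\|\nabla\mathsf P_{\lambda(\eta)}g(p)\|\ge c_d/\log^2k .$$

**Lemma 4** (Cost of the secrets). *The instance is regular w.o.p. Any algorithm making at most $(J-1)\lfloor m^{2-2/d}\rfloor$ coin queries returns, w.o.p., a point $p$ with $t_J(p)\le2$.*

### From the sphere to Euclidean space

**Lemma 5** (Transfer). *Fix $k$, $N$, $\iota>0$, and a family $\mathcal G$ of functions $S^k\to[0,1]$ that is bounded in $C^4$. For all sufficiently large $n$, every $N$-evaluation algorithm $\mathcal A$ on $\mathbb R^n$ that returns an admissible radius yields an algorithm $\mathcal A'$ making at most $N$ coin queries, with the following property.*

*For each $g\in\mathcal G$ there is a random function $\hat f:\mathbb R^n\to\{0,1\}$, independent of the seed of $\mathcal A$. The output $(x,\eta)$ of $\mathcal A$ on $\hat f$ and the output $p$ of $\mathcal A'$ on $g$ can be coupled so that, with probability at least $0.9$,*

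$$\|\nabla\hat f_\eta(x)\|\ge\frac{\|\nabla\mathsf P_{\lambda(\eta)}g(p)\|}{2\sqrt k}-\iota .$$

Lemmas 3 to 5 are proved in Appendix B.

## Main results

**Algorithm 1.** Evolution with a shrinking or a constant radius.

> **Require:** number of generations $T$, population size $\tau$, and a mode.
>
> Draw $x_0\sim\mathcal N$. Set $\eta_0=1$ and $\alpha=1/3$.
>
> **For** $t=0,\dots,T-1$, compute $(x_t^+,\eta_t^+)$ from $(x_t,\eta_t)$ by (2), and update:
> - *Shrinking mode:* $x_{t+1}=x_t^+$ and $\eta_{t+1}=\eta_t^+$.
> - *Constant mode:* $x_{t+1}=x_t^+/\sqrt{1+\delta}$ and $\eta_{t+1}=1$.
>
> **Return** $(x_t,\eta_t)$ for a uniformly random $t\in\{0,\dots,T-1\}$.

**Theorem 1** (Dimension-free upper bounds). *Suppose Assumption 1 holds, and let $(x,\eta)$ be the output of Algorithm 1.*

1. *In shrinking mode with $0<\theta\le1/2$ and $\tau=\lceil T/\theta\rceil$, the radius $\eta$ is admissible and $\mathbb E\|\nabla f_\eta(x)\|^2\le6/T$.*
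2. *In constant mode with $\tau=\lceil T^{3/2}\rceil$, we have $\mathbb E\|\nabla f_1(x)\|^2\le C_1/T$ for an absolute constant $C_1$.*

*Consequently, $N_\theta(\epsilon)=\mathcal O(\epsilon^{-4}/\max\{\theta,\epsilon\})$ for $0<\epsilon\le1$ and $0\le\theta\le1/2$.*

**Theorem 2** (The price of restricting the radius). *For every $\nu>0$ there is $\epsilon_0>0$ such that, for all $0<\epsilon\le\epsilon_0$:*

1. *$N_\theta(\epsilon)\ge\epsilon^{-4+\nu}/\max\{\theta,\epsilon^{1/3}\}$ for every $\theta\in[0,1/2]$;*
2. *$N_\theta(\epsilon)\ge\epsilon^{-9/2+\nu}$ for every $\theta\in[0,\epsilon]$.*

*Both bounds hold in every sufficiently large dimension, even for deterministic losses with values in $\{0,1\}$.*

The proofs are in Appendix C.

**Remark** (Function evaluation complexity). For $\theta\ge\epsilon^{1/3}$ the theorems match up to a factor $\epsilon^{o(1)}$. In this range, enlarging the population in proportion to $1/\theta$ is an essentially optimal response to a narrower radius window. Moreover,

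$$N_0(\epsilon)\,/\,N_{1/2}(\epsilon)\ \ge\ \epsilon^{-1/2+o(1)}.$$

The hard instances have no data noise, so sharing samples between evaluations cannot close this gap.

## Related work

Standard stochastic gradient analysis [8], applied to $f_1$ under Assumption 1, gives $\mathcal O(n\epsilon^{-4})$ evaluations. Recursive variance reduction lowers the accuracy exponent to $3$ for smooth or Lipschitz components, while keeping a polynomial factor in $n$ [1, 9]. Theorem 2 shows that, for bounded losses and the smoothed objective, exponent $3$ is impossible without a dependence on $n$.

The dimension-free guarantees for nonconvex zeroth-order optimization known to us assume structure such as a small Hessian trace [10–12]. Assumption 1 does not supply this, since the Hessian trace of $f_1$ can be of order $\sqrt n$. Recent work treats evolution strategies as adaptive smoothing and derives rates for convex objectives [13]. We know of no earlier oracle separation between a prescribed and an adjustable radius.

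Xia and Yuan [14] prove an $\Omega(n\epsilon^{-4})$ lower bound for stationarity of a smooth $f$ itself. They combine the chain of Carmon et al. [7] with a gated workspace, and our construction shares that architecture. Their conclusion cannot hold for the present problem, by Theorem 1. The multilinear secrets and the transfer from the sphere address the two obstacles particular to this problem.

Several ingredients are classical. Exchanging population variance for randomness of the center is the mechanism of stochastic localization [15]. Gaussian noise operators give dimension-free query bounds in property testing [16]. Lemma 2 rests on a Fisher information estimate of the kind in [17]. The loss of correlation under a product is the principle behind XOR lemmas [18]. Lemma 5 combines random Fourier features [19] with the construction of Brownian motion from products of small rotations [20].

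## Conclusion

For bounded losses, a stationary Gaussian population can be found at a cost independent of the dimension. That cost depends on how freely the radius may move. Up to a factor $\epsilon^{o(1)}$, it is inversely proportional to the width of the variance window for widths between $\epsilon^{1/3}$ and $1/2$. Fixing the radius raises the exponent from $4$ to at least $9/2$. We have not closed the gap between $9/2$ and $5$, and we have not optimized the dimension required by the lower bounds.

## Appendix A. Smoothing estimates

### Proof of Proposition 1

We have $\Delta H=-l(l+k-1)H$ on the sphere. Hence

$$\mathbb EH(q)=\rho^le^{-\lambda l(l-1)/(2k)}H(p)=H(\rho p)+\mathcal O(1/k).$$

The sphere has nonnegative Ricci curvature. The local logarithmic Sobolev inequality and Herbst's argument [21, Chapter 5] therefore give

$$\Pr(|H(q)-\mathbb EH(q)|>r)\le2\exp\!\left(-\frac{kr^2}{2\lambda\,\mathrm{Lip}(H)^2}\right).$$

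Take $r=\frac12k^{-1/2}\log k$. ∎

### Proof of Lemma 1

Put $\phi(z)=f(x+\eta z)$, $\psi(z)=\phi(z)-\phi(-z)$ and $r=\alpha/\tau$. The vectors $s_iz_i$ are independent, with density $1-\psi$ relative to $\mathcal N$. Therefore

$$\mathbb Ef_{\eta^+}(x^+)=\mathbb E\Big[\phi(Z)\prod_{i=1}^\tau(1-\psi(z_i))\Big],\qquad Z=r\sum_iz_i+\sqrt{1-\tau r^2}\,z',$$

where $z',z_1,\dots,z_\tau$ are independent standard Gaussians. We expand the product.

Let $w_l$ be the squared $L^2$ norm of the degree-$l$ component of $\psi$, and set $E=\sum_{l\ge1}r^lw_l$. Then

$$4r\eta^2\|\nabla f_\eta(x)\|^2=rw_1\le E\le r.$$

The constant term of the expansion is $f_\eta(x)$. Since $\psi/2$ is the odd part of $\phi$, the terms with one factor $\psi$ sum to $-\tau\langle\phi,U_r\psi\rangle=-\tau E/2$.

For $j\ge2$, the joint law of $(Z,z_1,\dots,z_j)$ is also realized by

$$Z=j^{-1/2}\sum_{i\le j}\zeta_i,\qquad z_i=r\sqrt j\,\zeta_i+\sqrt{1-r^2j}\,\zeta_i',$$

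with independent standard Gaussians $\zeta_i,\zeta_i'$. As $\mathbb E\psi=0$, we may replace $\phi$ by $\phi-\frac12$. Conditioning on the $\zeta_i$ and using $rj\le1$ gives

$$\Big|\mathbb E\,\phi(Z)\prod_{i\le j}\psi(z_i)\Big|\le\tfrac12\|U_{r\sqrt j}\psi\|_{L^2}^j\le\tfrac12(rjE)^{j/2}\le\tfrac12j^{j/2}r^{j-1}E .$$

There are at most $\tau^j/j!$ such terms, and $j^{j/2}\le j!$. Their total over $j\ge2$ is at most $\frac{\tau E}2\sum_{j\ge2}\alpha^{j-1}\le\tau E/4$. The decrease is thus at least $\tau E/4\ge\alpha\eta^2\|\nabla f_\eta(x)\|^2$. ∎

### Proof of Lemma 2

Let $\mathsf Q_tf(x)=\mathbb Ef(e^{-t}x+\sqrt{2(1-e^{-2t})}z)$. This is the Ornstein–Uhlenbeck semigroup with invariant law $\pi=N(0,2I)$.

Define $t_0,t_1$ by $e^{-2t_0}=(1+\delta)/2$ and $e^{-2t_1}=1/2$, and let $\mu$ be the law of $e^{t_0}x^+$. The two expectations in the lemma are $\mu\mathsf Q_{t_1}f$ and $\mu\mathsf Q_{t_0}f$. Also $t_1-t_0\le\delta/2$, and $t_0\ge3b$ for $b=0.09$.

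Let $p_t$ be the density of $\mu\mathsf Q_t$ relative to $\pi$, and put $I(t)=\int\|\nabla p_t\|^2/p_t\,d\pi$. It is standard that $I$ is nonincreasing and that $\frac d{dt}\mathrm{KL}(\mu\mathsf Q_t\|\pi)=-2I(t)$ [21, Chapter 5]. Since $e^{t_0}Z^+\sim\pi$, joint convexity of relative entropy gives

$$2bI(2b)\le\mathrm{KL}(\mu\mathsf Q_b\|\pi\mathsf Q_b)\le\frac{e^{2t_0-2b}}{4(1-e^{-2b})}\,\mathbb E\|x^+-Z^+\|^2 .$$

For $t\ge t_0$, integration by parts and the Cauchy–Schwarz inequality give

$$\Big|\frac d{dt}\mu\mathsf Q_tf\Big|=2\Big|\int\langle\nabla\mathsf Q_bf,\nabla p_{t-b}\rangle\,d\pi\Big|\le2\|\nabla\mathsf Q_bf\|_\infty\sqrt{I(2b)} .$$

The supremum norm is bounded by an absolute constant because $0\le f\le1$. Integrate over $[t_0,t_1]$. ∎

## Appendix B. Analysis of the hard landscapes

### Proof of Lemma 3

Put $\lambda=\lambda(\eta)$ and $\rho=e^{-\lambda/2}$, so that $\rho^2>0.53$ and $|\rho-\rho_1|\le\theta$. Let $q\sim\mathsf P_\lambda(p,\cdot)$ and write $\rho p=(\bar q_0,\kappa\bar X)$. Bars denote values at this point.

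For a unit vector $e\in\mathbb R^k$, let $A$ be the unit generator that rotates the $q_0$-axis toward $e$. Along this rotation, $\dot X=q_0e/\kappa$ and $\dot q_0=-\kappa\langle e,X\rangle$. Hence

$$-A\mathsf P_\lambda g(p)=\mathbb E\big[\kappa\Lambda'(Y)D_e\big],\qquad D_e=(1+\kappa^2h)\langle e,X\rangle-q_0^2\,\partial_eh. \tag{5}$$

Put $V=1+\kappa\|\bar X\|^2$. We will choose a deterministic $e$ such that, w.o.p. and for a constant $c>0$,

$$\kappa\Lambda'(Y)\ge \frac{c}{V\log^2k}\qquad\text{and}\qquad D_e\ge cV. \tag{6}$$

The integrand in (5) is always bounded by a polynomial in $k$, so (6) proves the lemma.

**Step 1: typical values.** Each monomial of $C$ uses three distinct coordinates, so $C$ and $\partial_eC$ are harmonic. So is $\kappa^2\|W\|^2-\vartheta\|q\|^2$, as a polynomial in $q$. For any fixed $e$, Proposition 1 gives the following w.o.p.

- The quantities $q_0$, $\langle e,X\rangle$, $t_j$, $\langle v_j,b_d\rangle$ and $\sum_i\langle u_{j,i},a_i\rangle$ are within $o(\kappa)$ of their barred values, for all $j$.
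- We have $\partial_eC(W)=\partial_eC(\bar W)+o(1)$.
- In Regime I, $C(W)=C(\bar W)+o(1)$.
- In Regime II, $C(W)=C(\bar W)+o(1/\kappa)$ and $S=\|\bar W\|^2+o(1)$. The last estimate uses $\theta=o(\kappa^2)$.

We work on this event.

**Step 2: the outer slope.** The Gram matrix of the secrets is $I+o(1)$ in operator norm, because $Jk^{-1/3}\to0$. Also $\sum_j\Gamma_j\le1$ and $\|\bar X\|\le1/\kappa$. Thus $|h|=\mathcal O(1/\kappa+\sqrt J\|\bar y\|)$, which gives

$$\kappa^2|h|=\mathcal O(\kappa V)\qquad\text{and}\qquad\kappa^2|h|=\mathcal O(\sqrt\kappa).$$

Since $\bar q_0^2=\rho^2-\kappa^2\|\bar X\|^2$, we get $||Y|-\rho_1|=\mathcal O(\kappa V\log k)$ and $|Y|\le2$. The normalizing constant of $\Lambda_0$ is $\mathcal O(\log k)$. Restricting the expectation defining $\Lambda'$ to $|\zeta|\le1$ proves the first bound in (6).

**Step 3: derivatives in the memory.** Let $h_l$ be the partial derivative of $h$ in $t_l$, with the $t_j$ treated as independent variables. Then $\nabla_yh=\sum_lh_lv_l$, where

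$$h_l=K_1\chi(t_l/\beta^4)+\sum_j(\partial_{t_l}\Gamma_j)Q_j+\Gamma_l\,\beta^3\chi(\langle v_l,b_d\rangle/\beta)\operatorname{sech}^2t_l. \tag{7}$$

The function $1-\chi$ is nonnegative with bounded second derivative, so $\chi'^2=\mathcal O(1-\chi)$. Consequently,

$$\sum_j|\partial_{t_l}\Gamma_j|\le2\chi'(t_l)\prod_{i<l}\chi(t_i)=\mathcal O(\sqrt{\Gamma_l}).$$

As $|Q_j|=\mathcal O(1+\|\bar W\|)$, there is a constant $K_2\ge1$ such that $\|\nabla_yh\|\le\frac14K_2(\sqrt J+\|\bar W\|)$.

**Step 4: large memory.** Suppose $\|\bar y\|\ge K_2(\sqrt J+\|\bar W\|)$, and take $e=(0,\bar y/\|\bar y\|)$. Then $D_e\ge\|\bar y\|/2$, while $V\le1+\|\bar X\|=\mathcal O(\|\bar y\|)$. This proves (6) in this case. From now on, assume $\|\bar y\|<K_2(\sqrt J+\|\bar W\|)$.

**Step 5: large workspace.** Suppose $\|\bar W\|\ge K_0$, and take $e=(\bar W/\|\bar W\|,0)$. We first show that $\partial_eG\le1$.

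In Regime I, Euler's identity and Step 1 give $\partial_eC(W)=3C(W)/\|\bar W\|+o(1)$. The claim follows from $|t|\operatorname{sech}^2t\le1$.

In Regime II, it suffices to bound $\gamma\partial_eC-2\Omega'(S)\langle e,W\rangle$ by $1$. The first term is $\mathcal O(\gamma\|\bar W\|^2)$ and the second is nonpositive. For small $\gamma$, this settles the case $\|\bar W\|\le3K_0$. If $\|\bar W\|>3K_0$, then $\Omega'(S)=2S$. The second term is then at most $-\|\bar W\|^3$, and the sum is negative.

Since $\|\nabla_WQ_j\|\le2\sqrt d+1$, we obtain $\partial_eh\le K_0/4$. Hence $D_e\ge\|\bar W\|/2$. Here $V=\mathcal O(1+\kappa\|\bar W\|^2)=\mathcal O(\|\bar W\|)$, so (6) holds.

**Step 6: the remaining region.** Now $\|\bar W\|<K_0$ and $\|\bar y\|=\mathcal O(\sqrt J)$. Thus $V=\mathcal O(1)$ and $\omega:=\bar q_0^2\in[1/2,1]$.

Let $\sigma=\operatorname{sech}^2(\gamma C(\bar W))$ in Regime I and $\sigma=1$ in Regime II. For small $\gamma$ we have $\sigma\in[1/2,1]$. In Regime II, $\Omega$ vanishes near $S$. In both regimes, therefore, $\partial_eG=\gamma\sigma\,\partial_eC(\bar W)+o(1)$. Define the deterministic residuals

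$$r_W=\bar W-\omega\Big(\gamma\sigma\nabla C+\sum_j\Gamma_j\nabla_WQ_j\Big)(\bar X),\qquad r_l=\bar t_l-\omega h_l(\bar X).$$

The vectors $(\Gamma_j)_j$ and $(\partial_{t_l}\Gamma_j)_j$ are $\mathcal O(1)$-Lipschitz functions of $(t_j)_j$, from $\ell_1$ to $\ell_1$. Moreover, $\sum_j|t_j-\bar t_j|=o(1)$, every $h_l$ is $\mathcal O(1)$, and $\kappa^2h\langle e,X\rangle=o(1)$. It follows that:

- $D_e=\langle e,r_W\rangle+o(1)$ when $e$ lies in the workspace;
- $D_e=\pm r_l+o(1)$ when $e=(0,\pm v_l/\|v_l\|)$.

It remains to show that some residual has size at least $\beta^4$. Suppose not, and drop the bars.

The middle term of (7) has absolute value at most $K_1-8$. If $t_l\in[2\beta^4,2]$, then $h_l\ge8$ and $r_l\le-2$, which is excluded. So every $t_l$ is below $2\beta^4$ or above $2$.

Since $t_J\le2$, there is a first index $j$ with $t_j<2\beta^4$. Then $\Gamma_j=1$, the other gates vanish, and all gate derivatives vanish. The inequality $\|r_W\|<\beta^4$ now gives

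$$a_i=\omega u_{j,i}+\mathcal O(\gamma),\qquad b_i=\omega\gamma\sigma B_i(b_{i-1},a_i)+\mathcal O(\gamma\|b_{i+1}\|+\beta^2)\quad(i\ge2).$$

Here $b_{d+1}=0$, and the implicit constants do not depend on $\gamma$.

Put $M_i=\max_{l\ge i}\|b_l\|$. Then $M_i=\mathcal O(\gamma M_{i-1}+\beta^2)$, so $M_i=\mathcal O(\gamma^{i-1})$. A second induction gives

$$b_i=\omega(\omega^2\sigma\gamma)^{i-1}v_{j,i}+\mathcal O(\gamma^i).$$

Therefore $\langle v_j,b_d\rangle\ge8^{-d}\gamma^{d-1}-\mathcal O(\gamma^d)\ge2\beta$ for small $\gamma$. By (7),

$$r_j\le t_j-\tfrac12\beta^3\operatorname{sech}^2t_j .$$

If $t_j\le-1$, this is at most $-1$. Otherwise it is at most $2\beta^4-\beta^3/5<-\beta^4$. Both cases contradict $|r_j|<\beta^4$. ∎

### Proof of Lemma 4

**Regularity.** Take a $1/6$-net of the unit sphere of $\mathbb R^m$ with at most $13^m$ points. The norm of $B_i$ is at most twice the maximum of its trilinear form over triples from the net. Hence it exceeds $8$ with probability at most $2\cdot13^{3m}e^{-8m}$.

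Given its two inputs, $v_{j,i}$ is Gaussian with covariance $\|v_{j,i-1}\|^2\|u_{j,i}\|^2I/m$. Chi-square concentration gives the norm conditions. For $l\ne j$, the product $\langle v_j,v_l\rangle$ is linear in $u_{j,d}$, with an independent coefficient vector of norm $\mathcal O(1)$ w.o.p. This gives near-orthogonality.

**An ideal game.** From the observation $o=\kappa h(X)+\zeta$, with $\zeta\sim N(0,1)$, one can simulate a coin query. Indeed, for an independent $\zeta'\sim N(0,1)$, the variable

$$\Lambda_0\Big(q_0+\kappa q_0o+\kappa\sqrt{1-q_0^2}\,\zeta'\Big)$$

has mean $g(q)$. We give the algorithm these stronger observations.

Split the queries into $J-1$ consecutive blocks of length $M=\lfloor m^{2-2/d}\rfloor$. Regard the output as a query in block $J$. Say that a query *touches* stage $l$ if

$$\max\{|\langle v_l,b_d\rangle|,\ |\langle v_l,y\rangle|\}\ge\beta^4.$$

Let $h^{(j)}$ be $h$ with $v_j,\dots,v_J$ replaced by zero. At a query touching no stage $l\ge j$, we have $h=h^{(j)}$. In the ideal game, block $j$ is answered using $h^{(j)}$.

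It suffices to show that w.o.p., in the ideal game, no query of any block $j$ touches a stage $l\ge j$. The real and ideal games then agree when driven by the same noise, and the output has $t_J<\beta^4$.

**The posterior.** Reveal all the $B_i$ at the start, and reveal the keys of stage $j$ after block $j$. During block $j$, the only unknown part of $\kappa h^{(j)}$ is

$$\sum_i\langle\ell_i,u_{j,i}\rangle,\qquad \ell_i=\kappa a_i\prod_{l<j}\chi(t_l),\qquad\|\ell_i\|\le1 .$$

Strengthen the observation again by revealing each summand with its own independent $N(0,1/d)$ noise.

The likelihood factorizes over the keys. Given the past, the unrevealed keys are therefore independent Gaussians with covariances $\Sigma\preceq I/m$. Keys of later stages have mean zero. One observation changes the mean of a current key by

$$\frac{\Sigma\ell_i}{\sqrt{\ell_i^\top\Sigma\ell_i+1/d}}\,\zeta,$$

where $\zeta$ is conditionally standard normal. This increment has norm at most $\sqrt d\,|\zeta|/m$.

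Truncating at $|\zeta|\le\log k$ preserves the martingale property and w.o.p. changes nothing. By Pinelis's inequality, w.o.p. the posterior means of all unrevealed keys always have norm at most $\sqrt d\,m^{-1/d}\log^2k$.

**No stage is touched early.** Fix a query in block $j$ and a stage $l\ge j$. Write $v_l=\mathcal V(u_1,\dots,u_d)$, where $\mathcal V$ is multilinear with norm at most $8^{d-1}$ w.o.p. If $\mu_i$ are the posterior means, then

$$v_l=\mathcal V(\mu_1,\dots,\mu_d)+\sum_{i=1}^d\mathcal V(\mu_1,\dots,\mu_{i-1},u_i-\mu_i,u_{i+1},\dots,u_d).$$

The first term has norm $\mathcal O(m^{-1}\log^{2d}k)$.

Let $w$ be the block $b_d$ or $y$ of the query. It is determined by the past, and $\|w\|\le1/\kappa$. Given the past and the other keys, the inner product of $w$ with the $i$th summand is a centered Gaussian. Its variance is $\mathcal O(1/(\kappa^2m))$ whenever those keys have norm at most $2$.

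Thus, w.o.p., $|\langle v_l,w\rangle|=\mathcal O(\log k/(\kappa\sqrt m))=o(1)$. A union bound over the polynomially many queries and stages finishes the proof. ∎

### Proof of Lemma 5

In this proof $k$ and $N$ are fixed. All estimates are uniform over $g\in\mathcal G$ and admissible $\eta$. Write $\lambda=\lambda(\eta)$.

**Step 1: products of rotations.** Let $L\to\infty$ and $\varsigma=(Lk)^{-1/2}$. For $r\in\mathfrak g^L$ define

$$\Pi(r)=e^{\varsigma r_L}\cdots e^{\varsigma r_1}e_0,\qquad\Phi=g\circ\Pi,\qquad\Phi^\lambda(r)=\mathbb E\,\Phi(r+\sqrt\lambda Z),$$

where $e_0$ is a pole and $Z$ is standard Gaussian in $\mathfrak g^L$. We claim that, uniformly for $\|r\|_\infty\le2\log L$,

$$\Phi^\lambda(r)=\mathsf P_\lambda g(\Pi(r))+o(1). \tag{8}$$

For $\phi$ bounded in $C^4$, Taylor expansion and $\sum_aA_a^2=\Delta$ give

$$\mathbb E\,\phi\big(e^{\varsigma(r_j+\sqrt\lambda Z_j)}p\big)=(\mathsf P_{\lambda/L}\phi)(e^{\varsigma r_j}p)+\mathcal O(L^{-3/2}\log^3L).$$

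Apply this for $j=L,\dots,1$. The heat semigroup commutes with rotations, and both keep the $C^4$ norms bounded. The errors sum to $o(1)$, which proves (8).

Now let $\|r\|_\infty\le\log L$, and let $A\in\mathfrak g$ have unit norm. Put

$$O_j=e^{\varsigma r_L}\cdots e^{\varsigma r_{j+1}},\qquad w_j=L^{-1/2}O_j^{-1}AO_j,$$

so that $\|w\|=1$. For $|t|\le1$,

$$e^{\varsigma(r_j+tw_j)}=e^{\varsigma tw_j}e^{\varsigma r_j}+\mathcal O(L^{-3/2}\log L),\qquad O_je^{\varsigma tw_j}=e^{tA/(L\sqrt k)}O_j .$$

Multiplying gives $\Pi(r+tw)=e^{tA/\sqrt k}\Pi(r)+o(1)$. By (8), the functions $t\mapsto\Phi^\lambda(r+tw)$ and $t\mapsto\mathsf P_\lambda g(e^{tA/\sqrt k}\Pi(r))$ differ by $o(1)$ on $[-1,1]$.

Both have second derivatives bounded independently of $L$. Their derivatives at $0$ therefore also differ by $o(1)$. Maximizing over $A$ yields

$$\|\nabla\Phi^\lambda(r)\|\ge k^{-1/2}\|\nabla\mathsf P_\lambda g(\Pi(r))\|-o(1). \tag{9}$$

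**Step 2: random features.** Let $n_0=ML\dim\mathfrak g$. Any further coordinates of $\mathbb R^n$ are ignored. For each coordinate $a$ of $\mathfrak g^L$ put

$$R_a(x)=\sqrt{2/M}\sum_{i=1}^M\cos(x_{a,i}+\varphi_{a,i}),$$

with independent uniform phases $\varphi_{a,i}$. Let $f=\Phi\circ R$. Call $x$ *typical* if, for all $a$,

$$|R_a(x)|\le\log L\qquad\text{and}\qquad\Big|\frac1M\sum_i\cos\big(2(x_{a,i}+\varphi_{a,i})\big)\Big|\le M^{-1/3}.$$

Take $L$ large and then $M$ large. By Hoeffding's inequality, each fixed $x$ is typical with probability at least $1-2^{-N}/20$.

Fix $L$, let $M\to\infty$, and write $R'$ for the Jacobian of $R$. Direct computation gives the following, uniformly over typical $x$.

- $R'(x)R'(x)^\top\to I$.
- $R'(x+\eta z)R'(x)^\top\to e^{-\eta^2/2}I$ in $L^2$ over $z\sim\mathcal N$.
- The coordinates of $R(x+\eta z)$ are independent. Their means form the vector $r=e^{-\eta^2/2}R(x)$, and their variances tend to $1-e^{-\eta^2}=\lambda$.

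The exponential map has bounded derivatives on $\mathfrak g$, so $\Phi$ is bounded in $C^4$. Each coordinate of $R(x+\eta z)$ is a sum of independent terms of size $\mathcal O(M^{-1/2})$. Lindeberg's replacement argument therefore gives $\mathbb E\nabla\Phi(R(x+\eta z))=\nabla\Phi^\lambda(r)+o(1)$. By the chain rule,

$$R'(x)\nabla f_\eta(x)=e^{-\eta^2/2}\nabla\Phi^\lambda(r)+o(1).$$

Combine this with (9) and $e^{-\eta^2/2}>1/2$. For large $L$ and then large $M$, every typical $x$ satisfies

$$\|\nabla f_\eta(x)\|\ge\frac{\|\nabla\mathsf P_\lambda g(p)\|}{2\sqrt k}-\frac\iota2,\qquad p=\Pi\big(e^{-\eta^2/2}R(x)\big). \tag{10}$$

**Step 3: a deterministic loss.** The function $f$ is $2\pi$-periodic in its $n_0$ coordinates. Partition the torus into small cubes. On each cube, let $\hat f$ be an independent bit whose mean is the value of $f$ at the center.

As the mesh tends to zero, the integral of $\hat f-f$ against any continuous kernel tends to zero in $L^2$. The periodized Gaussian gradient kernels, indexed by $(x,\eta)$, form a compact family. For a fine enough mesh, therefore,

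$$\sup_{x,\eta}\|\nabla\hat f_\eta(x)-\nabla f_\eta(x)\|\le\iota/2 \tag{11}$$

with probability at least $0.95$.

**Step 4: the simulation.** Algorithm $\mathcal A'$ draws the phases and runs $\mathcal A$. On the first visit to a cube with center $x'$, it makes a coin query at $\Pi(R(x'))$. It repeats that answer on later visits. At the end it returns the point $p$ in (10).

The answers are bits. For each seed, $\mathcal A$ therefore has at most $2^N$ possible outputs, and this list does not depend on the phases. All points on the list are typical with probability at least $0.95$. Together with (10) and (11), this proves the lemma. ∎

## Appendix C. Proofs of the main results

### Proof of Theorem 1

In shrinking mode, $\eta_t^2\ge1-T\delta\ge1-\theta\ge1/2$. Summing Lemma 1 over $t$ gives $\frac16\sum_{t<T}\mathbb E\|\nabla f_{\eta_t}(x_t)\|^2\le1$. This proves part 1.

In constant mode, put $\mathcal S=\sum_{t<T}\mathbb E\|\nabla f_1(x_t)\|^2$. Given the past, each vector $s_{t,i}z_{t,i}$ has mean $-2\nabla f_1(x_t)$ and density at most $2$ relative to $\mathcal N$. By Talagrand's inequality, it can be coupled with a standard Gaussian $\zeta_{t,i}$ at conditional mean squared distance at most $2$. Choose these couplings conditionally independently over $i$. Then all the $\zeta_{t,i}$ are independent standard Gaussians, independent of $x_0$.

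Define

$$Z_0=x_0,\qquad Z_t^+=Z_t+\frac\alpha\tau\sum_i\zeta_{t,i},\qquad Z_{t+1}=Z_t^+/\sqrt{1+\delta}.$$

Then $Z_t^+\sim N(0,(1+\delta)I)$, and the law of $x_t^+$ has density at most $2^{T\tau}$ relative to this law. Moreover,

$$x_t^+-Z_t^+=\frac\alpha\tau\sum_{l\le t}(1+\delta)^{-(t-l)/2}\sum_i(s_{l,i}z_{l,i}-\zeta_{l,i}).$$

Split this sum into its conditional means and a martingale. Their $L^2$ norms are at most $2\alpha\sqrt{T\mathcal S}$ and $\sqrt{2T\delta}$, respectively. Summing Lemmas 1 and 2 gives

$$\mathcal S/3\le1+C_0T\delta\big(\sqrt{T\mathcal S}+\sqrt{2T\delta}\big)\le1+C_0\big(\sqrt{\mathcal S}+\sqrt2\big),$$

because $\delta\le T^{-3/2}$. Hence $\mathcal S$ is bounded by an absolute constant, which proves part 2.

Finally, take $T$ to be a sufficiently large multiple of $\epsilon^{-2}$ and apply Markov's inequality. The number of evaluations $T\tau$ is $\mathcal O(\epsilon^{-4}/\theta)$ in shrinking mode and $\mathcal O(\epsilon^{-5})$ in constant mode. ∎

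### Proof of Theorem 2

Fix an integer $d>\max\{2,4/\nu\}$. Choose the largest $k=2dm$ for which

$$\frac{c_d}{2\sqrt k\log^2k}\ge3\epsilon .$$

Then $k=\Theta(\epsilon^{-2}/\log^4(1/\epsilon))$. Use Regime I for part 1. Use Regime II for part 2, which is permitted because $\theta\le\epsilon\le k^{-1/2}$ for small $\epsilon$. Let $N=(J-1)\lfloor m^{2-2/d}\rfloor$.

Regular instances form a compact set of parameters, so their landscapes (4) are bounded in $C^4$. Apply Lemma 5 to this family, with $\iota=\epsilon$, and to any $N$-evaluation algorithm in a sufficiently large dimension.

By Lemmas 3 and 4, the resulting algorithm on the sphere returns a point with $\|\nabla\mathsf P_{\lambda(\eta)}g(p)\|\ge c_d/\log^2k$ with probability $1-o(1)$. Hence $\|\nabla\hat f_\eta(x)\|\ge2\epsilon$ with probability at least $0.9-o(1)$. By averaging, the original algorithm fails with probability greater than $1/3$ on some fixed $\hat f:\mathbb R^n\to\{0,1\}$.

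It follows that $N_\theta(\epsilon)>N$. Up to logarithmic factors, $N$ equals $\epsilon^{-4+4/d}/\max\{\theta,\epsilon^{1/3}\}$ in Regime I and $\epsilon^{-9/2+4/d}$ in Regime II. Since $4/d<\nu$, both claims follow for small $\epsilon$. ∎
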